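# A Short Proof of Asymptotic Normality for Kernel Estimators of the Hazard Rate Function and its Derivatives

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the theorem of Fuks and Koshkin on asymptotic normality of smooth kernel estimators of the hazard rate function and its derivatives. One argument treats derivatives of every order, for a sufficiently smooth density and an undersmoothing bandwidth. It covers every case of the original statement except kernels with tail exponent 2 and infinite variance, where that statement is shown to be false. For kernels of finite variance we also find the principal part of the mean-square error of the regularized estimators, correcting its bias coefficient.**

## I. Introduction

Let the lifetime of an element have density $f$ and reliability function $s(x)=\int_x^\infty f$. The risk of failure at age $x$ is measured by the hazard rate function

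$$\lambda(x)=\frac{f(x)}{s(x)}=-(\log s)'(x),$$

and its derivatives show how this risk develops.

The main theorem of Fuks and Koshkin [1, Theorem 1] asserts that kernel plug-in estimators of $\lambda$, $\lambda'$, $\lambda''$ are asymptotically normal. Its proof refers the three cases to three different sources [2]–[4]. We prove all cases together from the scalar Lindeberg theorem. The estimator is a smooth function of the derivatives of one smoothed reliability function, and only the highest derivative fluctuates on the relevant scale.

The whole proof is contained in formula (1) and the proof of Theorem 1. The later sections treat the companion results of [1]. Three statements of [1] cannot be proved as printed, as Section VI shows:

- Its Theorem 1 fails when the kernel has tail exponent $\alpha=2$ and infinite variance. We prove all other cases.
- Its Theorem 2 needs an assumption on the kernel tails. Finite variance suffices.
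- Its Theorem 5 has an incorrect bias coefficient, and its remainder estimate needs more regularity. We prove the corrected principal part under the original assumptions, and the original order of the remainder under additional ones.

## II. Synthesis of Estimators

Let $X_1,\dots,X_n$ be independent lifetimes with density $f$. Fix a point $x$ and an integer $r\ge0$. Let $K$ be strictly decreasing and $r+1$ times differentiable, with $K(-\infty)=1$, $K(\infty)=0$, and $K'$ even. For a bandwidth $h=h_n>0$, put

$$s_n(t)=\frac1n\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big)>0,\qquad \lambda_n^{(r)}=-(\log s_n)^{(r+1)}.$$

For $r=0,1,2$ these are the estimators (4)–(6) of [1].

We write $\mathbf E$, $\mathbf D$, and $\Longrightarrow$ for expectation, variance, and convergence in distribution. Normal laws may have variance zero. The letters $C,c$ denote positive constants independent of $n$. Let $U$ be independent of the sample, with the symmetric density $-K'$, so that $K(u)=\mathbf P(U>u)$. Set

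$$q_n=\sqrt{nh^{2r+1}},\qquad L(j)=\int\big(K^{(j)}\big)^2,\qquad T=\mathbf EU^2,\qquad \omega(h)=\mathbf E\min(1,h^2U^2).$$

Since $(g^{(j)}/g)'=g^{(j+1)}/g-(g^{(j)}/g)(g'/g)$, induction gives $-(\log g)^{(r+1)}=H(g,g',\dots,g^{(r+1)})$ for positive $g$, where

$$H(z_0,\dots,z_{r+1})=-\frac{z_{r+1}}{z_0}+P\Big(\frac{z_1}{z_0},\dots,\frac{z_r}{z_0}\Big)\tag{1}$$

and $P$ is a polynomial whose form will not matter. Define vectors $\varphi$ and $\Delta$ by

$$\varphi_j=s^{(j)}(x),\qquad \Delta_j=s_n^{(j)}(x)-s^{(j)}(x),\qquad 0\le j\le r+1.$$

The estimation error is then $H(\varphi+\Delta)-H(\varphi)$.

The ratio estimator and its limit theory for $r=0$ go back to Watson and Leadbetter [5] and Murthy [6]. The limit theorem for kernel density estimators is due to Parzen [7], and their derivatives were studied by Bhattacharya [8] and Schuster [9]. Passing to the hazard rate by Slutsky's theorem is standard; see [10]. Related linear expansions for derivatives of densities and log-densities, with kernels having all moments, appear in [11]. Bounding a bias by finite differences is also a known device; see [12].

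Our tools are therefore classical, and the simplification lies in the steps that are omitted. There is no separate calculation for each $r$, no integration by parts with boundary terms, no third-moment estimate, and no covariance calculation in the proof of Theorem 1.

## III. Asymptotic Normality

**Theorem 1.** *Assume that:*

1) $s(x)>0$;
2) $f,f',\dots,f^{(r+2)}$ *exist and are bounded on* $\mathbb R$;
3) $L(j)<\infty$ *for* $1\le j\le r+1$;
4) $h\to0$ *and* $q_n\to\infty$;
5) $q_n\,\omega(h)\to0$.

*Then*

$$q_n\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]\Longrightarrow\mathcal N\{0,\sigma^2\},\qquad \sigma^2=\frac{\lambda(x)L(r+1)}{s(x)}.\tag{2}$$

*Condition 5 holds if $K(u)=O(u^{-\alpha})$ as $u\to\infty$ for some $\alpha>0$, if $q_n\max(h^\alpha,h^2)\to0$, and if either $\alpha\ne2$ or $T<\infty$.*

**Proof.** *Bias.* Put $m_j(t)=\mathbf Es_n^{(j)}(t)$. A bounded density lies in $L^2$. So for $j\ge1$ the function $m_j$ is a convolution of two $L^2$ functions, hence continuous, and $\mathbf E|s_n^{(j)}(t)|$ is bounded in $t$. Fubini's theorem gives $\int_a^bm_j=m_{j-1}(b)-m_{j-1}(a)$, so $m_j=m_{j-1}'$. (An everywhere differentiable function with a locally integrable derivative is the integral of that derivative [13, Theorem 7.21].) Moreover,

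$$m_0(t)=\mathbf P(X_1+hU>t)=\mathbf Es(t-hU),$$

and by condition 2 we may differentiate under this expectation. Write $D_g(t)=g(x+t)+g(x-t)-2g(x)$. If $g$ and $g''$ are bounded, then $|D_g(t)|\le C\min(1,t^2)$. The symmetry of $U$ now gives

$$\mathbf E\Delta_j=\tfrac12\mathbf ED_{s^{(j)}}(hU)=O(\omega(h)),\qquad 0\le j\le r+1.\tag{3}$$

*Lower derivatives.* We have $\mathbf D\Delta_0\le1/n$, and for $j\ge1$

$$\mathbf D\Delta_j\le\frac1{nh^{2j-1}}\int K^{(j)}(u)^2f(x-hu)\,du\le\frac{C}{nh^{2j-1}}.$$

Hence

$$q_n^2\,\mathbf D\Delta_j\to0,\qquad 0\le j\le r.\tag{4}$$

*Highest derivative.* Put $\psi=K^{(r+1)}$ and $Y_i=(nh)^{-1/2}\psi((x-X_i)/h)$, so that $q_ns_n^{(r+1)}(x)=\sum_iY_i$. By (3), $n(\mathbf EY_1)^2=O(q_n^2/n)\to0$. Since $nh\to\infty$, dominated convergence gives, for each $\varepsilon>0$,

$$n\mathbf EY_1^2=\int\psi(u)^2f(x-hu)\,du\to f(x)L(r+1),$$

$$n\mathbf E\big[Y_1^2;|Y_1|>\varepsilon\big]\le C\int_{|\psi|>\varepsilon\sqrt{nh}}\psi^2\to0.$$

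The last relation is Lindeberg's condition. It survives centering: once $|\mathbf EY_1|<\varepsilon$, the inequality $|Y_1-\mathbf EY_1|>2\varepsilon$ implies $|Y_1|>\varepsilon$ and $|Y_1-\mathbf EY_1|\le2|Y_1|$. Thus $Z_n=q_n(\Delta_{r+1}-\mathbf E\Delta_{r+1})$ satisfies

$$Z_n\Longrightarrow\mathcal N\{0,f(x)L(r+1)\},\qquad \mathbf EZ_n^2\to f(x)L(r+1).\tag{5}$$

*Substitution.* By (3), (4), and condition 5, $q_n\Delta=(0,\dots,0,Z_n)+o_P(1)$. By (1), $H$ is differentiable at $\varphi$, with last partial derivative $-1/s(x)$. Therefore

$$q_n[H(\varphi+\Delta)-H(\varphi)]=-Z_n/s(x)+o_P(1),$$

which proves (2).

Finally, if $T<\infty$, as is automatic for $\alpha>2$, then $\omega(h)\le Th^2$. If $\alpha<2$, then

$$\omega(h)=2\int_0^1K(\sqrt t/h)\,dt\le Ch^\alpha\int_0^1t^{-\alpha/2}dt=O(h^\alpha).\qquad\blacksquare$$

Let us compare the hypotheses with those of [1, Theorem 1]. The bandwidth conditions there must be read for one $r$ at a time, since otherwise they require both $nh^5\to0$ and $nh^5\to\infty$. That theorem assumes conditions 1 and 4, $K(u)=o(u^{-\alpha})$, $q_n\max(h^\alpha,h^2)\to0$, boundedness of $f^{(r+2)}$, and $L(r+1)<\infty$.

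The lower orders in conditions 2 and 3 add no restriction. Boundedness of $s$ and $s^{(r+3)}$ implies that of all intermediate derivatives, by the Landau–Kolmogorov inequality. The Fourier transform of $K'$ is bounded, so by Plancherel's theorem $L(r+1)<\infty$ implies condition 3.

Hence Theorem 1 contains [1, Theorem 1] except when $\alpha=2$ and $T=\infty$. The decay conditions imposed in [1] on $K'$ and $K''$ are not needed.

Next consider the second family of estimators in [1]. Let $V$ have density $e^{-|u|}/2$, let $K_{\mathcal L}(u)=\mathbf P(V>u)$, and let $a_n>0$. Define $\lambda_{n\mathcal L}^{(r)}(x)$ by replacing the argument $s_n(x)$ of $H$ with

$$s_{n\mathcal L}(x)=\frac1n\sum_{i=1}^nK_{\mathcal L}\Big(\frac{x-X_i}{a_n}\Big).$$

**Theorem 2.** *Under conditions 1–5 and $q_na_n\to0$, relation (2) holds for $\lambda_{n\mathcal L}^{(r)}(x)$. In particular, it holds under conditions 1–4 if $T<\infty$ and $q_n\max(a_n,h^2)\to0$.*

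**Proof.** The new argument has variance at most $1/n$. Its mean $\mathbf Es(x-a_nV)$ differs from $s(x)$ by at most $a_n\sup f$. So again $q_n\Delta_0=o_P(1)$, and the substitution step is unchanged. $\blacksquare$

## IV. Interval Estimator

**Theorem 3.** *Under conditions 1–5 with $r=0$, and if $\lambda(x)>0$,*

$$2\sqrt{\frac{nh\,s_n(x)}{L(1)}}\Big[\sqrt{\lambda_n(x)}-\sqrt{\lambda(x)}\Big]\Longrightarrow\mathcal N\{0,1\}.$$

**Proof.** Write $\sqrt{\lambda_n}-\sqrt\lambda=(\lambda_n-\lambda)/(\sqrt{\lambda_n}+\sqrt\lambda)$. Since $\lambda_n(x)$ and $s_n(x)$ are consistent, (2) and Slutsky's theorem apply. $\blacksquare$

Let $u_{1-\gamma/2}$ be the standard normal quantile, and put $b_n=u_{1-\gamma/2}\sqrt{L(1)/(4nh\,s_n(x))}$. The interval with endpoints $\max(0,\sqrt{\lambda_n(x)}\pm b_n)^2$ covers $\lambda(x)$ with probability tending to $1-\gamma$.

## V. Mean-Square Error

The denominator $s_n(x)$ can be very small. Following [1] and [14], we regularize the estimator by

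$$\Phi(y)=\frac{y}{(1+\delta|y|^\tau)^\rho},\qquad \delta=h^4+q_n^{-2},\qquad \tau>0,\quad\rho\tau\ge1.$$

The proof in [1] relies on Koshkin's general theorem on deviation moments [14]. One inequality replaces it here. Its proof uses the familiar split into small and large deviations, together with the fact that $H$ is affine in its last argument.

Put $c_j=\partial_jH(\varphi)$. For $d=(d_0,\dots,d_{r+1})$ write $\bar d=(d_0,\dots,d_r)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma 1.** *Let $s(x)>0$ and $m>0$. For all $\delta\in(0,1]$ and all $d$ with $d_0>-s(x)$,*

$$\Big|\Phi(H(\varphi+d))-H(\varphi)-\sum_jc_jd_j\Big|\le C\Big(\delta+\min(|d|,|d|^2)+\delta^{-1/\tau}|\bar d|^m\Big).$$

**Proof.** The definition of $\Phi$ gives

$$|\Phi(y)-y|\le\rho\delta|y|^{\tau+1},\qquad|\Phi(y)|\le\min(|y|,\delta^{-1/\tau}).$$

Put $\varepsilon=s(x)/2$. If $|d|\le\varepsilon$, the first bound and Taylor's formula give $C(\delta+|d|^2)$.

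If $|d|>\varepsilon$, then $1+|d|\le C\min(|d|,|d|^2)$, so only the term $\Phi(H(\varphi+d))$ needs a bound. When $|\bar d|\le\varepsilon$, its modulus is at most $C(1+|d|)$ by (1). Otherwise it is at most $\delta^{-1/\tau}(|\bar d|/\varepsilon)^m$. $\blacksquare$

**Lemma 2.** *Assume conditions 1–4 and $T<\infty$. Then $|\Delta|^2/\delta$ is uniformly integrable, and $\|\Delta_j\|_p=O(\sqrt\delta)$ for all $1\le p<\infty$ and $j\le r$. The last bound also holds for $j=r+1$ if $K^{(r+1)}$ is bounded.*

**Proof.** Relations (3)–(5) did not use condition 5. By (3), all biases are $O(h^2)=O(\sqrt\delta)$.

Suppose $K^{(j)}$ is bounded. This holds for $j=0$, and for $1\le j\le r$ because $(K^{(j)})^2$ has an integrable derivative. Then $S=q_n(\Delta_j-\mathbf E\Delta_j)$ has bounded variance and is a sum of independent centered terms bounded by $C(nh)^{-1/2}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbf Ee^{\pm S}\le e^{\mathbf DS}$ for large $n$. So every moment of $S$ is bounded.

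It remains to check that $Z_n^2$ is uniformly integrable. This follows from (5): nonnegative integrable variables that converge in distribution, with means converging to the finite mean of the limit, are uniformly integrable [15, Theorem 3.6]. $\blacksquare$

**Theorem 4.** *Assume conditions 1–4 and $T<\infty$, and put $B=(f'/s)^{(r+1)}(x)$. Then*

$$\mathbf E\big[\Phi(\lambda_n^{(r)}(x))-\lambda^{(r)}(x)\big]^2=\frac{\sigma^2}{nh^{2r+1}}+\frac{T^2B^2h^4}{4}+o(\delta).\tag{6}$$

*The remainder is $O(\delta^{3/2})$ if, in addition:*

a) $K^{(r+1)}$ *is bounded, and* $\int u^2|K^{(j)}(u)|\,du<\infty$ *for* $1\le j\le r+1$;

b) $\mathbf EU^4<\infty$, *and $f^{(r+4)}$ exists and is bounded near $x$.*

The hypotheses of [1, Theorem 5], whose formulas presuppose $L(r+1)<\infty$, imply those of (6). For $r=0$ we get $B=(f''+\lambda f')(x)/s(x)$. This agrees with the known principal part recorded in [10, (2)] and attributed there to Patil.

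**Proof.** Put $W=\Phi(\lambda_n^{(r)}(x))-\lambda^{(r)}(x)$ and $\ell=\sum_jc_j\Delta_j$. Lemmas 1 and 2 with $m=2+2/\tau$ give

$$\|W-\ell\|_2\le C\delta+C\big\|\min(|\Delta|,|\Delta|^2)\big\|_2 .$$

This is $o(\sqrt\delta)$, because $|\Delta|^2/\delta$ is uniformly integrable and $\Delta\to0$ in probability. Under a) it is $O(\delta)$. Since $\|\ell\|_2=O(\sqrt\delta)$, the difference $\mathbf EW^2-\mathbf E\ell^2$ is $o(\delta)$, and under a) it is $O(\delta^{3/2})$.

To evaluate $\mathbf E\ell^2$, differentiate $-(\log(s+\theta v))^{(r+1)}(x)$ at $\theta=0$:

$$\sum_jc_jv^{(j)}(x)=-(v/s)^{(r+1)}(x).\tag{7}$$

The interchange of derivatives is justified by replacing $s$ and $v$ with their Taylor polynomials of degree $r+1$ at $x$. Put $G=\sum_jc_js^{(j)}$. Taking $v=s$ and $v=s''$ gives $G(x)=0$ and $G''(x)=B$. By (3) and dominated convergence,

$$\mathbf E\ell=\tfrac12\mathbf ED_G(hU)=\tfrac12TBh^2+o(h^2).\tag{8}$$

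By (4) and (5), $q_n^2\mathbf D\ell\to\sigma^2$. This proves (6).

We turn to the sharper remainder. Under b), $|D_G(t)-Bt^2|\le Ct^4$ for all $t$, so $(\mathbf E\ell)^2=T^2B^2h^4/4+O(h^6)$. Since $h^6$ and $h^2q_n^{-2}$ are at most $\delta^{3/2}$, it suffices to show that a) implies

$$n\mathbf D\ell=\sigma^2h^{-2r-1}+O(h^{1-2r}).\tag{9}$$

Because $G(x)=0$, we have $n\mathbf D\ell=\sum_{i,j}c_ic_jM_{ij}-(\mathbf E\ell)^2$, where $(\mathbf E\ell)^2=O(h^4)$ and

$$M_{ij}=h^{1-i-j}\int K^{(i)}(u)K^{(j)}(u)f(x-hu)\,du .$$

The function $(K^{(r+1)})^2$ is even, so expanding $f$ to second order shows that the term $i=j=r+1$ equals the right side of (9).

For $r\ge1$ every other $M_{ij}$ is $O(h^{1-2r})$. For $i+j=2r+1$ this follows from the oddness of $K^{(r)}K^{(r+1)}$. For $1\le i+j\le2r$ the integral is bounded, and $M_{00}\le1$.

For $r=0$ we have $M_{01}=-f(x)/2+O(h)$. With $U'$ an independent copy of $U$, also $M_{00}=\mathbf Es(x-h\min(U,U'))=s(x)+O(h)$. Since $c_0=\lambda(x)c_1$, the constant terms cancel, and $2c_0c_1M_{01}+c_0^2M_{00}=O(h)$. This proves (9). $\blacksquare$

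## VI. Counterexamples

Take an infinitely differentiable density with compact support in $(0,\infty)$ that equals $ce^t$ near $x$. Near $x$ we have $s^{(k)}=-f$ for $k\ge1$ and $\lambda'=\lambda+\lambda^2$, so all derivatives of $\lambda$ are positive. By (7),

$$G''(x)=G^{(4)}(x)=B=\lambda^{(r+1)}(x)>0.$$

**Example 1.** Let $r\in\{0,1,2\}$, and let $K$ be any kernel allowed in [1, Theorem 1] with $\alpha=2$ and $T=\infty$. One such kernel has $-K'(u)$ proportional to $(2+u^2)^{-3/2}/\log(2+u^2)$.

The function $D_G$ is bounded, and $D_G(t)\ge Bt^2/2$ on some interval $|t|\le\eta$. The first equality in (8) still holds, and it gives

$$h^{-2}\mathbf E\ell\ge\tfrac B4\,\mathbf E\big[U^2;|U|\le\eta/h\big]-Ch^{-2}K(\eta/h)\to\infty\qquad(h\to0).$$

The left side depends only on $h$. We may therefore take $h_n=\varepsilon_nn^{-1/(2r+5)}$ with $\varepsilon_n\downarrow0$ so slowly that $q_n\to\infty$ and $q_n\mathbf E\ell\to\infty$. Since $q_nh^2=\varepsilon_n^{r+5/2}\to0$, all hypotheses of [1, Theorem 1] hold.

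The tail bound with exponent $3/2$ gives $\omega(h)=O(h^{3/2})$, so $q_n\mathbf E|\Delta|^2=O(q_nh^3+q_n^{-1})\to0$. By Taylor's formula,

$$q_n\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]=q_n\mathbf E\ell+O_P(1)\to\infty$$

in probability. Thus the printed theorem fails for every kernel in the excluded case. The same argument with $r=0$, $a_n=1/n$, and $G$ replaced by $f/s(x)$ refutes [1, Theorem 2], which has no tail assumption.

**Example 2.** Take $r=0$, $\alpha=3$, $h=n^{-1/6}$, and $-K'(u)$ proportional to $(1+u^2)^{-5/2}$. The hypotheses of [1, Theorem 5] hold, and $\delta\sim h^4$. Formula (23) of [1] has $f''(x)/s(x)=\lambda(x)$ where (6) has $B=\lambda(x)+\lambda(x)^2$. It is therefore incorrect at leading order: it omits the bias of $s_n$.

Correcting the coefficient does not restore the remainder. Since $G^{(4)}(x)>0$, for a small $\eta>0$ and large $n$,

$$2\mathbf E\ell-TBh^2\ge ch^4\,\mathbf E\big[U^4;|U|\le\eta/h\big]-Ch^2\,\mathbf E\big[U^2;|U|>\eta/h\big]\ge c'h^4\log(1/h),$$

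with $c'>0$. Condition a) holds, so all other errors in the proof of Theorem 4 are $O(h^6)$. The remainder in (6) is thus at least a positive multiple of $h^6\log(1/h)$, which is not $O(\delta^{3/2})$.

## VII. Conclusion

1. Under conditions 1–5, asymptotic normality for every derivative of the hazard rate follows from one bias identity, one variance bound, and Lindeberg's theorem. This gives the main theorem of [1] for every kernel and tail exponent for which it is true.

2. For kernels of finite variance, Lemma 1 reduces the mean-square error to that of a linear statistic, with bias coefficient $(f'/s)^{(r+1)}(x)$. The remainder is $o(\delta)$ under conditions 1–4, and $O(\delta^{3/2})$ under the additional conditions a) and b).
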